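\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbb R}
\def\Re{\mathop{\rm Re}}
\def\Im{\mathop{\rm Im}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\ }
\newcommand{\qed}{\hfill$\square$\par}
\begin{document}

\begin{center}
{\large\bf Constrained deconvolution with an unknown ratio of coefficients}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\bf Abstract}
\begin{quote}\small
Call $\gamma\in(0,1)$ admissible for $Z$ if $Z$ is distributed as $X+\gamma X'$ with $X,X'$ independent and identically distributed. We show that every closed subset of $(0,1)$ is the set of admissible ratios of a law with at most Poisson tails. Among such laws even a unique ratio cannot be estimated at any prescribed rate. For non-normal laws with lighter tails the admissible ratios are isolated, and we estimate them at the rate $n^{-1/2}$. For every closed set we also find the optimal tail exponent of a non-normal law that realizes it.
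\end{quote}

\section{Introduction}

Suppose that we observe independent copies $Z_1,\dots,Z_n$ of $Z=\alpha X+\beta X'$, where $0<\alpha<\beta$ and $X,X'$ are independent with the same unknown law. Recovering this law is the {\it constrained deconvolution} problem of Belomestny (2003a). After absorbing $\beta$ into $X$, the characteristic functions (c.f.) $g$ of $Z$ and $f$ of $X$ satisfy
\begin{equation}\label{model}
g(t)=f(t)f(\gamma t),\qquad \gamma=\alpha/\beta .
\end{equation}
If $g$ has no real zeros, then
\begin{equation}\label{prod}
f(t)=\prod_{k\ge0}\frac{g(\gamma^{2k}t)}{g(\gamma^{2k+1}t)},
\end{equation}
and Belomestny estimates $f$ by substituting the empirical c.f.\ $g_n$ for $g$.

This requires the value of $\gamma$. The coefficients are also known in the uniqueness theorems of Belomestny (2003b, 2005) and in the estimation results of Linton and Whang (2002) and Karcher {\it et al} (2017). However, in the radio network that motivates the model, $\gamma$ depends on the distances to two interfering terminals, which the receiver need not know. We therefore ask what the law of $Z$ says about $\gamma$. Put
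$$
\Gamma(Z)=\{\gamma\in(0,1):\ (\ref{model})\text{ holds for some c.f. }f\}.
$$
Which sets occur as $\Gamma(Z)$, and when can $\Gamma(Z)$ be estimated?

\head{Example}
For a normal or exponential law each factor in (\ref{prod}) is a c.f., so $\Gamma(Z)=(0,1)$. If $Z$ is uniform on $[0,1]$, separating its digits in base $m$ into odd and even positions shows that $1/m\in\Gamma(Z)$. Formula (\ref{zeros}) below then gives $\Gamma(Z)=\{1/2,1/3,\dots\}$. Here $X$ is singular although $Z$ has a density.

\medskip
We have not found $\Gamma(Z)$ studied in the literature. Its closest relative is the decomposability semigroup of Urbanik (1972), which consists of those $c$ for which $g(t)$ is the product of $g(ct)$ and an arbitrary c.f.; see Il'inskii (1978) for the question of which semigroups occur, and Bunge (1997). In contrast, $\Gamma(Z)$ turns out to have no algebraic structure.

Several of our tools are borrowed. Proving that a Fourier integral is positive by the saddle point method goes back to Linnik (see Linnik and Ostrovskii (1977)). Entire c.f.\ with prescribed indicator were constructed by Gol'dberg and Ostrovskii (1982). Light tails and entire functions were used for identification in a different deconvolution model by Gassiat {\it et al} (2022). Theorem 4 is a slow-rate result in the spirit of Devroye (1983).

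\section{Main results}

Below, ``closed'' means closed in $(0,1)$, and degenerate laws count as normal. We use two tail conditions. The first compares $Z$ with a symmetrized Poisson variable:
\begin{equation}\label{P}
\E e^{xZ}\le \exp(\cosh x-1),\qquad x\in\R .
\end{equation}
The second says that the tails are lighter than those of any multiple of a Poisson variable:
\begin{equation}\label{L}
\E e^{x|Z|}<\infty\ \text{ for all }x,\qquad
\liminf_{x\to\infty}x^{-1}\log\log \E e^{x|Z|}=0 .
\end{equation}

\head{Theorem 1}
{\it A set $K\subset(0,1)$ equals $\Gamma(Z)$ for some $Z$ if and only if it is closed. In that case $Z$ can be chosen to satisfy (\ref{P}) and to have a density and a positive c.f.}

\medskip
Lighter tails restrict $\Gamma(Z)$. The restriction is measured by
$$
\tau(K)=\inf\Big\{s>0:\sum_{\gamma\in K}\gamma^s<\infty\Big\}\in[0,\infty].
$$

\head{Theorem 2}
{\it Let $p>1$ and $p'=p/(p-1)$.
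\begin{enumerate}
\item If $Z$ is not normal and satisfies (\ref{L}), then $\Gamma(Z)\cap[\varepsilon,1)$ is finite for every $\varepsilon>0$.
\item If $Z$ is not normal and $\E e^{|Z|^p}<\infty$, then $\tau(\Gamma(Z))\le p'$.
\item If $K\subset(0,1)$ and $\tau(K)<p'$, then $K=\Gamma(Z)$ for a non-normal $Z$ with $\E e^{|Z|^p}<\infty$. If $\tau(K)<1$, then $Z$ can be chosen bounded.
\end{enumerate}}

We now construct an estimator of $\Gamma(Z)\cap[\varepsilon,1)$. Let
$$
M_n(z)=\frac1n\sum_{k=1}^n e^{zZ_k},\qquad \delta_n=1/\log n .
$$
Replace each zero of $M_n$ in the upper half-plane by the mean, with multiplicities, of the zeros within distance $\delta_n$ of it. Call the resulting set $\mathcal Z_n$. Among the points of $\mathcal Z_n$ whose modulus is within $\delta_n$ of the smallest, let $\hat z_0$ have the largest real part. The estimator $\hat\Gamma_n$ consists of the numbers $\hat\gamma=|\hat z_0/z|\in[\varepsilon,1)$, $z\in\mathcal Z_n$, for which
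\begin{equation}\label{test}
|\arg(z/\hat z_0)|\le\delta_n,\qquad
\inf_f\int_\R|g_n(t)-f(t)f(\hat\gamma t)|e^{-|t|}\,dt\le\delta_n .
\end{equation}
The infimum is over all c.f. If $\mathcal Z_n$ is empty, so is $\hat\Gamma_n$.

\head{Theorem 3}
{\it Let $Z$ be non-normal and satisfy (\ref{L}). Let $\varepsilon\in(0,1)\setminus\Gamma(Z)$, and let $\gamma_1>\dots>\gamma_k$, $k\ge0$, be the points of $\Gamma(Z)\cap[\varepsilon,1)$. With probability tending to one, $\hat\Gamma_n$ consists of exactly $k$ points $\hat\gamma_1>\dots>\hat\gamma_k$. The vector $\sqrt n(\hat\gamma_j-\gamma_j)_{j\le k}$ converges in distribution to a centred normal law.}

\head{Corollary}
{\it In Theorem 3, let (\ref{model}) hold with $\gamma=\gamma_j$, and let $g\ne0$ on $[0,T]$. Define $\hat f_n$ by (\ref{prod}) with $g_n,\hat\gamma_j$ in place of $g,\gamma$. Then $\sup_{|t|\le T}|\hat f_n(t)-f(t)|=O_P(n^{-1/2})$.}

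\medskip
Under (\ref{P}) no rate is possible, even when both $\gamma$ and $f$ are identifiable.

\head{Theorem 4}
{\it Let $\hat\gamma_n$ be any sequence of estimators and let $0<\varepsilon_n\to0$. There is a $Z$ satisfying (\ref{P}), with a density and a positive c.f., such that $\Gamma(Z)$ is a single point $\gamma$ and}
$$
\limsup_{n\to\infty}\Pr(|\hat\gamma_n-\gamma|>\varepsilon_n)=1 .
$$

\head{Remark 1}
Rescaling $Z$ does not change $\Gamma(Z)$. Hence, by Theorems 1 and 4, the zero in (\ref{L}) cannot be relaxed to any positive upper bound, either in Theorem 2 or in Theorem 3.

\head{Remark 2}
Let $K$ be closed and $\tau=\tau(K)$. The supremum of those $p$ for which $K$ is realized by a non-normal law with $\E e^{|Z|^p}<\infty$ is $\tau/(\tau-1)$. This is read as $\infty$ for $\tau\le1$ and as $1$ for $\tau=\infty$. We do not decide the endpoint case $\tau=p'$.

\section{Auxiliary results}

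The letters $c,C$ denote positive constants that may change from line to line.

\head{Lemma 1}
{\it
(a) If $U,Y$ are independent, then $\Gamma(U)\cap\Gamma(Y)\subset\Gamma(U+Y)$.

(b) If $U_m\to U$ in distribution, $\gamma_m\in\Gamma(U_m)$ and $\gamma_m\to\gamma\in(0,1)$, then $\gamma\in\Gamma(U)$.

(c) If $J\subset(0,1)\setminus\Gamma(U)$ is compact, there is $\eta>0$ such that $J\cap\Gamma(U+D)=\emptyset$ whenever $\E D^2\le\eta$.}

\head{Proof.}
For (a), multiply the c.f. For (b), write $U_m=X_m+\gamma_mX_m'$. For $x>0$ we have $\Pr(\pm X_m>x)^2\le\Pr(\pm U_m>x)$. So $(X_m)$ is tight, and we pass to the limit along a subsequence. Part (c) follows from (b) by contradiction.\qed

\medskip
For $h>0$ and a function $\kappa$ vanishing on a left half-line, put
$$
T_h\kappa(y)=\sum_{j\ge0}(-1)^j\kappa(y-jh).
$$
This is the only solution of $\nu(y)+\nu(y-h)=\kappa(y)$ that vanishes on a left half-line. The next lemma singles out one value of $h$. All our constructions start from it.

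\head{Lemma 2}
{\it Let $0<\delta\le a$. There is a continuous $\kappa\ge0$, zero on $(-\infty,0]$ and constant on $[3a,\infty)$, such that $T_a\kappa(2a)<0$, while $T_h\kappa\ge0$ everywhere if $|h-a|\ge\delta$.}

\head{Proof.}
Let $\kappa'=2a/\delta$ on $(0,a)\cup(2a,3a)$ and $\kappa'=-1$ on $(a,2a)$. Then $\kappa\ge0$ and
$$
T_h\kappa(y)=\int_W\kappa',\qquad W=\bigcup_{j\ge0}\big(y-(2j+1)h,\ y-2jh\big).
$$
In particular $T_a\kappa(2a)=-a$. Let $|h-a|\ge\delta$. We may assume that $W$ meets $(a,2a)$, and it suffices to show that $W$ has measure at least $\delta/2$ in the two outer intervals.

If $h\ge a+\delta$, take a component of $W$ meeting $(a,2a)$. Either it contains an outer interval, or it lies in $[0,3a]$ and has length at least $h-a$ outside $(a,2a)$. If $h\le a-\delta$, note that $y>a$. So $W$ and its complement alternate in intervals of length $h$ throughout $(0,a)$, and $W\cap(0,a)$ has measure at least $(a-h)/2$.\qed

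\head{Lemma 3}
{\it For all $b,B>0$ there is $v_0>0$ with the following property. Let $M$ be entire, positive on $\R$ and zero-free for $|\Im z|\le b$, with $M(0)=1$. Put $L=\log M$ in this strip. Suppose that $M(x+it)\to0$ as $|t|\to\infty$, locally uniformly in $x$. Suppose also that for each real $x$ there is $v=v(x)\ge v_0$ with
\begin{gather}
|M(x+it)|\le M(x)e^{-vt^2},\quad (|L''|+|L'''|)(x+it)\le Bv\qquad(|t|\le b),\label{s1}\\
\int_{|t|>b}|M(x+it)|\,dt\le M(x)/v.\label{s2}
\end{gather}
Then $M(z)=\E e^{zX}$ for a random variable $X$ with a density.}

\head{Proof.}
The function
$$
q(y)=\frac1{2\pi}\int_\R M(x+it)e^{-(x+it)y}\,dt
$$
is real and, by Cauchy's theorem, does not depend on $x$. Thus $|q(y)|\le C_xe^{-xy}$ for every $x$, and Fourier inversion gives $\int e^{zy}q(y)\,dy=M(z)$. It remains to show that $q>0$.

By (\ref{s1}), $2v\le L''(x)\le Bv$. So, given $y$, we can choose $x$ with $L'(x)=y$. For $|t|\le b$, the numbers $L(x+it)-L(x)-ity$ and $-L''(x)t^2/2$ differ by at most $Bv|t|^3$, and both have real part at most $-vt^2$. Their exponentials therefore differ by at most $Bv|t|^3e^{-vt^2}$. Together with (\ref{s2}) this gives
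$$
\frac{2\pi e^{xy}q(y)}{M(x)}\ge\int_{-b}^be^{-Bvt^2/2}\,dt-\frac{B+1}{v}.
$$
The integral is of order $v^{-1/2}$, so the right side is positive for large $v$.\qed

\medskip
For a function $\psi$ write $\psi_\gamma(z)=\sum_{j\ge0}(-1)^j\psi(\gamma^jz)$. Let $\mathcal G$ be the class of random variables whose c.f.\ is $e^{\psi}$ with $\psi$ real and $|\psi(t)|\le C|t|^{1/2}$. This class is closed under scaling and finite independent sums. For a member of $\mathcal G$, (\ref{model}) gives $\log|f|=\psi_\gamma$ by telescoping. Hence
\begin{equation}\label{cert}
\psi_\gamma(t)>0\text{ for some real }t\quad\Longrightarrow\quad\gamma\text{ is not admissible}.
\end{equation}

\head{Lemma 4}
{\it Let $K$ be closed and $\gamma_0\in(0,1)\setminus K$. There is $Y\in\mathcal G$, with a density and with c.f.\ $e^\psi$, such that $K\subset\Gamma(Y)$, $\log\E e^{xY}\le C(\cosh x-1)$, and $\psi_{\gamma_0}(t_0)>0$ for some real $t_0$.}

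\head{Proof.}
Write $a=-\log\gamma_0$ and $h=-\log\gamma$. We may enlarge $K$ to $\{\gamma:|h-a|\ge\delta\}$ with $0<\delta\le a$. Convolve the function of Lemma 2 with a smooth probability density of small support, and call the result $\kappa$ again. Both inequalities of Lemma 2 persist. The function $\kappa(\infty)-\kappa(\log|t|)$ is even, smooth and compactly supported. So there is a real Schwartz function $w$ with
$$
\kappa(\log|t|)=\int_0^\infty(1-\cos tu)w(u)\,du .
$$
For $r\ge4$ and $R=r^2$, define
$$
k_1(u)=uw(u)\mathbf 1_{\{u\le r\}},\qquad k_2(u)=\log^+(R/u),
$$
$$
L(z)=\int_0^R(\cosh zu-1)\Big(k_1(u)+\frac{k_2(u)}r\Big)\frac{du}u .
$$
Then $L_\gamma$ is given by the same integral with $\tilde k_i(u)=\sum_{j\ge0}(-1)^jk_i(u/\gamma^j)$ in place of $k_i$. Until $r$ is fixed, constants are independent of $r$ and $\gamma$. We have
\begin{equation}\label{kk}
|\tilde k_1|\le C\,\mathbf 1_{(0,r]},\qquad k_2/2\le\tilde k_2\le k_2 .
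\end{equation}
The first bound holds because the total variation of $k_1$ is at most $C$. The second holds because the sequence $k_2(u/\gamma^j)$ is non-increasing, convex and eventually zero.

Let $\Delta(t)=\int_r^\infty(1-\cos tu)w(u)\,du$. The bound $|\sin tu|\le|tu|$ and an integration by parts give $|\Delta'(t)|\le Cr^{-2}\min(|t|,1/|t|)$. Also $|\Delta_\gamma(t)|\le\int_0^{|t|}|\Delta'|$. With $\ell(t)=\log(1+t^2)$ we obtain
\begin{equation}\label{main}
\int_0^r(1-\cos tu)\tilde k_1(u)\frac{du}u=T_h\kappa(\log|t|)+O(r^{-2}\ell(t)).
\end{equation}
In particular, for $t_0=e^{2a}$ and large $r$,
\begin{equation}\label{viol}
L_{\gamma_0}(it_0)=-T_a\kappa(2a)+O(r^{-1}\log^2r)>0 .
\end{equation}

Next put
$$
Q(x,t)=\int_0^R(1-\cos tu)\cosh(xu)\,k_2(u)\frac{du}u .
$$
Restricting the integral to $(0,1]\cup[R/4,R/2]$ gives
\begin{equation}\label{Q}
Q(x,t)\ge c\big[\ell(t)+\min(1,t^2R^2)\cosh(xR/4)\big].
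\end{equation}
Since $\cosh(xR/4)\ge(r/4)^2(\cosh xr-1)$, it follows that
\begin{multline*}
\Big|\int_0^r(1-\cos tu)(\cosh xu-1)\tilde k_1(u)\frac{du}u\Big|\\
\le C\min(1,t^2R^2)(\cosh xr-1)\le Cr^{-2}Q(x,t).
\end{multline*}
For $\gamma\in K$ we have $T_h\kappa\ge0$. Combining the last bound with (\ref{kk}), (\ref{main}) and (\ref{Q}), we get for large $r$, all $\gamma\in K$ and all real $x,t$
\begin{equation}\label{ridge}
L_\gamma(x)-\Re L_\gamma(x+it)\ge\Big(\frac1{2r}-\frac C{r^2}\Big)Q(x,t)\ge\frac{Q(x,t)}{4r}.
\end{equation}

Fix $r$ so that (\ref{viol}) and (\ref{ridge}) hold. Constants may now depend on $r$. We apply Lemma 3 to $M=e^{IL_\gamma}$, where $\gamma\in K$ and $I$ is large, with
$$
b=\frac1R,\qquad v(x)=\frac{IV(x)}{12r},\qquad V(x)=\int_0^Ru\cosh(xu)k_2(u)\,du .
$$
For $|t|\le b$ we have $Q\ge t^2V/3$. By (\ref{kk}), $|\tilde k_1|+\tilde k_2\le Ck_2$, so $(|L_\gamma''|+|L_\gamma'''|)(x+it)\le CV(x)$. This proves (\ref{s1}) with $B$ independent of $I$ and $\gamma$.

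For $|t|>b$, (\ref{Q}) and $V(x)\le Ce^{R|x|}$ give $Q\ge c(\ell(t)+V(x)^{1/4})$. Thus, for large $I$,
$$
|M(x+it)|\le M(x)(1+t^2)^{-1}\exp(-cv^{1/4}),\qquad |t|>b .
$$
Since $v\ge IV(0)/(12r)$, one value of $I$ meets all the conditions of Lemma 3 for every $\gamma\in K$.

Consequently $e^{IL(z)}=e^{IL_\gamma(z)}e^{IL_\gamma(\gamma z)}$ equals $\E e^{zY}$ for some $Y$ with a density, and $K\subset\Gamma(Y)$. The definition of $L$ gives $|L(it)|\le C|t|^{1/2}$ and $L(x)\le C(\cosh Rx-1)$. By (\ref{viol}), $Y/R$ has all the required properties.\qed

\head{Lemma 5}
{\it Let $U\in\mathcal G$ and $\eta>0$. Let $K$ be closed and let $J\subset(0,1)\setminus K$ be compact and non-empty. There is $Y\in\mathcal G$, independent of $U$ and with a density, such that
$$
K\subset\Gamma(Y),\qquad J\cap\Gamma(U+Y)=\emptyset,\qquad \log\E e^{xY}\le\eta(\cosh x-1).
$$
In particular $\E Y=0$ and $\E Y^2\le\eta$.}

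\head{Proof.}
For $\gamma_0\in J$ take the variable of Lemma 4. By continuity, $\psi_\gamma(t_0)\ge c$ for all $\gamma$ in a compact neighbourhood $J_0\subset(0,1)$ of $\gamma_0$. This neighbourhood does not depend on $U$. Let $\bar Y_N$ be the arithmetic mean of $N$ independent copies of this variable. Then $K\subset\Gamma(\bar Y_N)$ and
$$
\log\E e^{x\bar Y_N}\le CN(\cosh(x/N)-1)\le CN^{-1}(\cosh x-1).
$$
If $e^\Psi$ is the c.f.\ of $U+\bar Y_N$, then
$$
\Psi_\gamma(Nt_0)\ge cN-C\sqrt N,\qquad\gamma\in J_0 .
$$
By (\ref{cert}), $J_0\cap\Gamma(U+\bar Y_N)=\emptyset$ for all large $N$.

Cover $J$ by finitely many such neighbourhoods and add the corresponding independent means one after another. By Lemma 1(c), the later means do not restore the ratios already excluded if their sample sizes are large enough. The sum of the means is the required $Y$.\qed

\medskip
The last two lemmas are needed only for part 3 of Theorem 2.

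\head{Lemma 6}
{\it Let $\tau(K)<s<\infty$. There is a non-zero function $\mu:\R\to\{0,1,2,\dots\}$ with $\sum_y\mu(y)e^{-sy}<\infty$ such that $T_h\mu\ge0$ everywhere if and only if $e^{-h}\in K$.}

\head{Proof.}
Let $H=-\log K$. We first exclude a single $a\in(0,\infty)\setminus H$. Let $\Sigma$ be the additive semigroup generated by $H\cup\{0,a\}$. For $s'>\tau(K)$,
\begin{equation}\label{euler}
\sum_{y\in\Sigma}e^{-s'y}\le\prod_{h\in H\cup\{a\}}(1-e^{-s'h})^{-1}<\infty .
\end{equation}
So $\Sigma$ is locally finite. Put
$$
S=(2a-\Sigma)\cap[0,\infty),\qquad S'=(S+\Sigma)\setminus S .
$$
The set $S$ is finite, and every point of $S-\Sigma$ is either in $S$ or negative. It follows that $S'+\Sigma\subset S'$.

Take $\kappa$ from Lemma 2 with $\delta$ so small that $|h-a|\ge\delta$ on $H$. For $m=\kappa\mathbf 1_S$ and $h\in H\cup\{a\}$, we have $T_hm=T_h\kappa$ on $S$. Hence
$$
m\ge0,\qquad T_hm\ge0\text{ on }S\quad(h\in H),\qquad T_am(2a)<0 .
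$$
These are finitely many distinct homogeneous linear inequalities, with integer coefficients, in the values of $m$ on $S$. So they also have an integer solution $m$ supported on $S$. Define
$$
\mu_a(y)=m(y)+\lceil B(1+y)\rceil\mathbf 1_{S'}(y).
$$
Let $h\in H\cup\{a\}$. Then $T_h\mu_a=T_hm$ on $S$, and $T_h\mu_a=0$ outside $S\cup S'$. For $y\in S'$, the indices $j\ge0$ with $y-jh\in S'$ form an initial segment, along which $\mu_a(y-jh)$ does not increase. Therefore
$$
T_h\mu_a(y)\ge\min(B,Bh-1)-\sum_{y'\in S}m(y').
$$
As $H$ is bounded away from zero, a large $B$ gives $T_h\mu_a\ge0$ for all $h\in H$, while $T_a\mu_a(2a)<0$. By (\ref{euler}) with $s'<s$, the sum $\sum\mu_a(y)e^{-sy}$ is finite.

Now let $G$ be the rational span of $H\cup\{1\}$. Enumerate the positive elements of $G\setminus H$ as $a_1,a_2,\dots$. Each $\mu_{a_i}$ is supported in $G$. Choose $c_1,c_2,\dots$ rationally independent modulo $G$, and so large that
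$$
\mu(y)=\sum_i\mu_{a_i}(y-c_i)
$$
satisfies the summability condition. If $h\in G$, then $T_h$ acts on each coset $c_i+G$ separately, so $T_h\mu\ge0$ exactly when $h\in H$.

Suppose finally that $h\notin G$ and $T_h\mu\ge0$. Then
$$
\mu(y)=T_h\mu(y)+T_h\mu(y-h)\le\mu(y+h)+\mu(y-h).
$$
So for every $i$ there is $j\ne i$ with $h\equiv\pm(c_i-c_j)$ modulo $G$. By independence $h$ determines the pair $\{i,j\}$, and one pair cannot contain every $i$.\qed

\head{Lemma 7}
{\it Let $\rho>2$ be non-integer. There is an entire function $F$, positive on $\R$ and with $F(0)=1$, which has a simple zero $z_*$ that is the only zero on its ray from the origin. Moreover, for some positive $b,c,C,R_0$ and with $z=x+it$:

(a) $F\ne0$ and $|\log F(z)|\le C|z|^\rho$ on $\Omega=\{|t|\le 2b(1+|x|)\}$;

(b) $\log|F(z)|-\log F(x)\le\omega(|z|)\,t^2|z|^{\rho-2}$ for all $z$, where $\omega=C$ on $[0,R_0]$ and $\omega=-c$ on $(R_0,\infty)$.}

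\head{Proof.}
Let $\sigma=\rho/2$, $d=\lfloor\sigma\rfloor$, and
$$
E_d(w)=(1-w)e^{w+\dots+w^d/d},\qquad P(w)=\prod_{k\ge1}E_d(wk^{-1/\sigma}).
$$
We use the classical asymptotic formula (Levin (1996), Lectures 8 and 12)
$$
\log|P(re^{i\theta})|=\Big(\frac{\pi\cos\sigma(\theta-\pi)}{\sin\pi\sigma}+o(1)\Big)r^\sigma,\qquad r\to\infty .
$$
It holds uniformly on compact subsets of $0<\theta<2\pi$, and as an upper bound it holds uniformly on $[0,2\pi]$. For $0<\phi<\pi$, the function $P_\phi(w)=P(we^{i\phi})P(we^{-i\phi})$ therefore has the even indicator
$$
\Lambda_\phi(\theta)=\frac{2\pi}{\sin\pi\sigma}
\begin{cases}
\cos\sigma(\pi-\phi)\,\cos\sigma\theta,&0\le\theta\le\phi,\\
\cos\sigma\phi\,\cos\sigma(\pi-\theta),&\phi\le\theta\le\pi .
\end{cases}
$$
Put $D_\phi(\theta)=\Lambda_\phi(0)\cos^\rho\theta-\Lambda_\phi(2\theta)$ for $0\le\theta\le\pi/2$.

Let $\phi_1=\pi/\rho$. Then $D_{\phi_1}$ equals $2\pi(\cos^\rho\theta-\cos\rho\theta)$ up to $\theta=\pi/(2\rho)$, and $2\pi\cos^\rho\theta$ afterwards. It is positive on $(0,\pi/2)$ by the strict concavity of $\log\cos$, and it is asymptotic to $\pi\rho(\rho-1)\theta^2$ at zero. Since $\sigma>1$, we can choose $\phi_2\in(0,\pi)$ with $\cos\sigma\phi_2/\sin\pi\sigma<0$. Then $D_{\phi_2}(\pi/2)>0$ and $D_{\phi_2}=O(\theta^2)$. For a small $\lambda>0$ we get
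\begin{equation}\label{DD}
D_{\phi_1}(\theta)+\lambda^\sigma D_{\phi_2}(\theta)\ge2c\sin^2\theta,\qquad0\le\theta\le\pi/2 .
\end{equation}
Take $\phi_3\in(0,\pi)\setminus\{\phi_1,\phi_2\}$ and set
$$
F(z)=P_{\phi_1}(z^2)P_{\phi_2}(\lambda z^2)E_d(z^2e^{i\phi_3})E_d(z^2e^{-i\phi_3}),\qquad z_*=e^{i\phi_3/2}.
$$
This function is even and positive on $\R$. Its zeros lie on finitely many non-real rays, and $z_*$ is as required. At the origin $\log F=O(|z|^{2d+2})$, where $2d+2>\rho$.

Let $u(re^{i\theta})=r^\rho(\Lambda_{\phi_1}+\lambda^\sigma\Lambda_{\phi_2})(2\theta)$. By (\ref{DD}), $u(z)-u(x)\le-2ct^2|z|^{\rho-2}$. In a small sector $|\arg z|\le2\theta_0$, the function $\log|F|-u$ is harmonic, even in $t$, and $o(|z|^\rho)$ at infinity. Interior estimates for its derivatives give, for $|\arg z|\le\theta_0$ and $z\to\infty$, the bound $F'/F=O(|z|^{\rho-1})$ and
$$
\log|F(z)|-\log F(x)\le u(z)-u(x)+o(t^2|z|^{\rho-2}).
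$$
The first of these proves (a) for small $b$. The second also holds for $\theta_0\le\arg z\le\pi/2$, by the uniform upper bound for $\log|P|$, because there $t\ge|z|\sin\theta_0$. By symmetry, (b) follows for $|z|>R_0$ with $R_0$ large.

Near the origin, (b) follows from evenness in $t$ and $(\log F)''=O(|z|^{2d})$. On the remaining annulus, use $2\log|F(z)/F(x)|\le|F(z)/F(x)|^2-1\le Ct^2$.\qed

\section{Proofs of the main results}

\head{Proof of Theorem 1}
The set $\Gamma(Z)$ is closed by Lemma 1(b). The set $K=(0,1)$ is realized by the standard normal law. For the other sets we use a scheme that will also prove Theorem 4.

Start with $U_0=0$ and $\eta_1=1/2$. At step $m$ we are given a closed set $K_m$ and a non-empty compact set $J_m\subset(0,1)\setminus K_m$. Apply Lemma 5 to $U_{m-1},\eta_m,K_m,J_m$ to obtain $Y_m$, independent of $Y_1,\dots,Y_{m-1}$, and put $U_m=U_{m-1}+Y_m$. By Lemma 1(c), we can choose $\eta_{m+1}\le\eta_m/2$ so that
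$$
J_m\cap\Gamma(U_m+D)=\emptyset\quad\text{whenever}\quad\E D^2\le2\eta_{m+1}.
$$
The series $Z=\sum Y_m$ converges in $L_2$, and $\E(Z-U_m)^2\le2\eta_{m+1}$. Together with Lemma 1(a,b), this gives
\begin{equation}\label{sand}
\bigcap_mK_m\subset\Gamma(Z)\subset(0,1)\setminus\bigcup_mJ_m .
\end{equation}
Condition (\ref{P}) follows from $\sum\eta_m\le1$ and Fatou's lemma. The variable $Z$ has a density because $Y_1$ has one. Its c.f.\ is positive because the c.f.\ of $Y_m$ is positive and at least $1-\eta_mt^2/2$.

It remains to take $K_m=K$ and to let the $J_m$ exhaust $(0,1)\setminus K$.\qed

\head{Proof of Theorem 2}
Let $M(z)=\E e^{zZ}$. We use the following theorem of Ostrovskii (1962), in the form due to Zimogljad (1968); for a proof see also Eremenko and Fryntov (2021). {\it If (\ref{L}) holds and $M$ has no complex zeros, then $Z$ is normal.}

In part 1, therefore, $M$ has zeros. Let $z_0$ be any zero of least modulus, and let $Z=X+\gamma X'$. By Tonelli's theorem $M_X(z)=\E e^{zX}$ is entire, and $M(z)=M_X(z)M_X(\gamma z)$. If $M_X(\gamma z_0)=0$, then $M(\gamma z_0)=0$, which contradicts minimality. So $M_X(z_0)=0$, and hence $M(z_0/\gamma)=0$. Thus
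\begin{equation}\label{zeros}
\Gamma(Z)\subset\{z_0/\zeta:\ M(\zeta)=0\}.
\end{equation}
This proves part 1.

In part 2, the inequality $x|Z|\le|Z|^p+x^{p'}$ shows that (\ref{L}) holds and that $M$ has order at most $p'$. Hence $\sum|\zeta|^{-s}<\infty$ over the zeros of $M$ for every $s>p'$, and (\ref{zeros}) applies.

For part 3 we construct $Z$ with
\begin{equation}\label{form}
M(z)=M_{\mu,A}(z):=e^{Az^2}\prod_yF(e^{-y}z)^{\mu(y)} .
\end{equation}
Here $\mu$ comes from Lemma 6, with an exponent $s\in(\tau(K),p')$ specified below. We translate $\mu$ so that the least point of its support is $0$. The function $F$ will have a simple zero $z_*$ that is alone on its ray.

Any such $Z$ is non-normal, since $M$ has zeros. It also satisfies $\Gamma(Z)\subset K$. Indeed, let $\gamma=e^{-h}\in\Gamma(Z)$, and let $\nu(y)$ be the order of vanishing of $M_X$ at $z_*e^y$. Then $\nu(y)+\nu(y-h)=\mu(y)$, so $T_h\mu=\nu\ge0$ and $\gamma\in K$.

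Conversely, let $\gamma=e^{-h}\in K$ and $\nu=T_h\mu$. Then $\nu$ is integer-valued,
\begin{equation}\label{nu}
0\le\nu\le\mu,\qquad\nu(0)\ge1,
\end{equation}
and $M_{\mu,A}(z)=M_{\nu,A'}(z)M_{\nu,A'}(\gamma z)$ with $A'=A/(1+\gamma^2)$. So it suffices to find $F$ and $A_0$ such that $M_{\nu,A}$ is a moment generating function for all $A\ge A_0$ and all integer-valued $\nu$ satisfying (\ref{nu}). We then take $A=2A_0$ in (\ref{form}).

\smallskip
{\it Case $\tau(K)<2$.} Take $s=1$ if $\tau(K)<1$, and $\tau(K)<s<\min(2,p')$ otherwise. Let $A_0=0$ and $F(z)=(e^{-2z}+2e^z)/3$. This is the moment generating function of a bounded centred variable $\xi$. Its zeros are simple and lie on the line $\Re z=-\frac13\log2$, so each is alone on its ray. The product $M_{\nu,0}$ corresponds to a series of independent copies of $\xi$ with weights in $\ell_s$, which converges. If $s=1$, then $Z$ is bounded. If $s>1$, then $\log F(x)\le C|x|^s$ gives $\log M(x)\le C|x|^s$.

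\smallskip
{\it Case $\tau(K)\ge2$.} Take $s=\rho\in(\tau(K),p')$ non-integer and $F$ from Lemma 7. The constants below do not depend on $\nu$ or on $A\ge1$. Since $e^{-y}\Omega\subset\Omega$ for $y\ge0$, Lemma 7(a) shows that the product converges and that $L=\log M_{\nu,A}$ satisfies $|L(z)-Az^2|\le C|z|^\rho$ on $\Omega$. Cauchy's estimates on discs of radius $c(1+|x|)$ give
$$
(|L''|+|L'''|)(x+it)\le C(A+|x|^{\rho-2}),\qquad|t|\le b .
$$
By Lemma 7(b),
$$
\log\frac{|M_{\nu,A}(z)|}{M_{\nu,A}(x)}\le t^2\Big(-A+|z|^{\rho-2}\sum_y\nu(y)e^{-\rho y}\omega(e^{-y}|z|)\Big).
$$
The sum is bounded above. For $|z|>R_0$, by (\ref{nu}), it is at most
$$
-c+C\sum_{e^y\ge|z|/R_0}\mu(y)e^{-\rho y},
$$
which tends to $-c$ as $z\to\infty$. So for large $A$ and all real $x,t$,
$$
|M_{\nu,A}(x+it)|\le M_{\nu,A}(x)e^{-v(x)t^2},\qquad v(x)=\tfrac12(A+c|x|^{\rho-2}).
$$
Lemma 3 now supplies $A_0$.

\smallskip
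In both cases with $s>1$ we have $\log M(x)\le C(1+|x|^s)$. Markov's inequality gives $\Pr(|Z|>x)\le C\exp(-cx^{s/(s-1)})$. Since $s/(s-1)>p$, it follows that $\E e^{|Z|^p}<\infty$.\qed

\head{Proof of Theorem 3}
Among the zeros of $M$ of least modulus in the upper half-plane, let $z_0$ be the one with the largest real part. Fix $R>|z_0|/\varepsilon+2$ such that $M\ne0$ on $|z|=R$. The bound $\E|M_n(z)-M(z)|^2\le M(2\Re z)/n$ and Cauchy's formula on a larger circle give
\begin{equation}\label{unif}
\sup_{|z|\le R}\big(|M_n-M|+|M_n'-M'|\big)=O_P(n^{-1/2}).
\end{equation}
The following statements hold with probability tending to one.

Let $\zeta$ be a zero of $M$ of multiplicity $m$ in this disc. By Rouch\'e's theorem, $M_n$ has exactly $m$ zeros within $\delta_n/2$ of $\zeta$, because $\delta_n^m\sqrt n\to\infty$. These account for all zeros of $M_n$ in the disc. So each such $\zeta$ in the upper half-plane gives exactly one point $\hat\zeta\in\mathcal Z_n$, and the other points of $\mathcal Z_n$ have modulus at least $R-\delta_n$. The argument principle on a small fixed circle around $\zeta$, followed by an integration by parts, yields
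\begin{equation}\label{lin}
\hat\zeta-\zeta=-\frac1{2\pi im}\oint\log\frac{M_n}M\,dz
=-\frac1{2\pi im}\oint\frac{M_n-M}M\,dz+O_P(n^{-1}).
\end{equation}
In particular $\hat\zeta-\zeta=o_P(\delta_n)$. Hence $\hat z_0$ is the point attached to $z_0$, and the first condition in (\ref{test}) selects exactly the zeros $\zeta$ on the ray of $z_0$. For such $\zeta\ne z_0$, the number $\hat\gamma=|\hat z_0/\hat\zeta|$ is within $O_P(n^{-1/2})$ of $\gamma=z_0/\zeta\in(0,1)$. By (\ref{zeros}), these finitely many $\gamma$ include $\gamma_1,\dots,\gamma_k$.

If $\gamma\in\Gamma(Z)$, the corresponding $f$ is Lipschitz. The infimum in (\ref{test}) is then $O_P(n^{-1/2})$, so the second condition holds. If $\gamma\notin\Gamma(Z)$, then $\int|g(t)-f(t)f(\gamma't)|e^{-|t|}dt$ is bounded away from zero over all c.f.\ $f$ and all $\gamma'$ near $\gamma$. This follows from Lemma 1(b), since convergence of c.f.\ to $g$ in this norm implies convergence in distribution. So the second condition fails.

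As $\varepsilon\notin\Gamma(Z)$, the set $\hat\Gamma_n$ consists precisely of the estimates of $\gamma_1,\dots,\gamma_k$. The leading term in (\ref{lin}) is a mean of i.i.d.\ centred variables with finite variance. The multivariate central limit theorem and the delta method complete the proof.\qed

\head{Proof of the Corollary}
Write $\hat\gamma=\hat\gamma_j$. Let $\psi$ and $\psi_n$ be the continuous logarithms of $g$ and $g_n$ on $[-T,T]$ that vanish at zero. By (\ref{unif}) with $R>T$, $\psi_n$ exists with probability tending to one, and $\sup|\psi_n'-\psi'|=O_P(n^{-1/2})$. Then for $|t|\le T$,
$$
|\log\hat f_n(t)-\log f(t)|\le T\sum_{l\ge0}\Big(\hat\gamma^l\sup|\psi_n'-\psi'|+|\hat\gamma^l-\gamma^l|\sup|\psi'|\Big).
$$
By Theorem 3, the right side is $O_P(n^{-1/2})$.\qed

\head{Proof of Theorem 4}
Run the scheme from the proof of Theorem 1 with nested compact intervals $K_m$, starting from $K_1=[1/3,2/3]$, and with
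$$
J_m=\big\{\gamma\in(0,1):\ \mathrm{dist}(\gamma,K_m\cup\{0,1\})\ge1/(6m)\big\}.
$$
Once $U_m$ is constructed, choose $m$ disjoint non-degenerate compact subintervals of $K_m$, each of length at most $1/m$. Take $n_m\ge m$ so large that their closed $\varepsilon_{n_m}$-neighbourhoods are disjoint. For a sample from the law of $U_m$, one of these neighbourhoods contains $\hat\gamma_{n_m}$ with probability at most $1/m$. Let $K_{m+1}$ be the corresponding subinterval.

The variable $U_m$ has a density, and translation is continuous in $L_1$. So we may decrease $\eta_{m+1}$ until the laws of $U_m$ and $U_m+D$ are within $1/(mn_m)$ in total variation for every independent $D$ with $\E D^2\le2\eta_{m+1}$.

The intervals $K_m$ shrink to a point $\gamma$, and $\bigcup J_m=(0,1)\setminus\{\gamma\}$. By (\ref{sand}), $\Gamma(Z)=\{\gamma\}$. The laws of samples of size $n_m$ from $Z$ and from $U_m$ are within $1/m$ in total variation. Since $\gamma\in K_{m+1}$, a sample from $Z$ satisfies
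$$
\Pr(|\hat\gamma_{n_m}-\gamma|\le\varepsilon_{n_m})\le2/m
$$
for every $m$.\qed

\section*{References}
{\small\parindent0pt\parskip3pt

Belomestny, D. (2003a). Rates of convergence for constrained deconvolution problem. arXiv:math/0306237.

Belomestny, D. (2003b). Constraints on distributions imposed by properties of linear forms. {\it ESAIM Probab. Stat.} 7, 313--328.

Belomestny, D. (2005). Reconstruction of the general distribution by the distribution of some statistics. {\it Theory Probab. Appl.} 49, 1--15.

Bunge, J. (1997). Nested classes of $C$-decomposable laws. {\it Ann. Probab.} 25, 215--229.

Devroye, L. (1983). On arbitrarily slow rates of global convergence in density estimation. {\it Z. Wahrsch. Verw. Gebiete} 62, 475--483.

Eremenko, A. and Fryntov, A. (2021). Stability in the Marcinkiewicz theorem. arXiv:2106.14078.

Gassiat, E., Le Corff, S. and Leh\'ericy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. {\it Ann. Statist.} 50; arXiv:2006.14226.

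Gol'dberg, A. A. and Ostrovskii, I. V. (1982). Indicators of entire Hermitian-positive functions of finite order. {\it Siberian Math. J.} 23.

Il'inskii, A. I. (1978). $c$-decomposability of characteristic functions. {\it Lithuanian Math. J.} 18.

Karcher, W., Roth, S., Spodarev, E. and Walk, C. (2017). An inverse problem for infinitely divisible moving average random fields. arXiv:1705.09542.

Levin, B. Ya. (1996). {\it Lectures on Entire Functions.} AMS, Providence.

Linnik, Yu. V. and Ostrovskii, I. V. (1977). {\it Decomposition of Random Variables and Vectors.} AMS, Providence.

Linton, O. and Whang, Y.-J. (2002). Nonparametric estimation with aggregated data. {\it Econometric Theory} 18, 420--468.

Ostrovskii, I. V. (1962). On the application of a law established by Wiman and Valiron to the investigation of characteristic functions of probability laws. {\it Soviet Math. Dokl.} 3, 433--437.

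Urbanik, K. (1972). L\'evy's probability measures on Euclidean spaces. {\it Studia Math.} 44, 119--148.

Zimogljad, V. (1968). The growth of entire functions that satisfy special inequalities. {\it Teor. Funkcii Funkcional. Anal. i Prilozen.} 6, 30--41.
\par}
\end{document}
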